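# Sharp Conditions for the Geometric Convergence of Data Augmentation

Claude

*Autonomous unpublished manuscript*

Data augmentation approximates a posterior density $g_*$ by repeated application of an integral operator with kernel $K(\theta,\phi)$. Tanner and Wong (1987) asserted that the $L_1$ error falls geometrically whenever $K$ is bounded, equicontinuous, and positive near the diagonal, and the starting density is at most a multiple of $g_*$. The assertion is too strong. For a normal posterior in three dimensions, a kernel with all of these properties can converge arbitrarily slowly. This article identifies the posteriors for which geometric convergence does follow, and it proves two sharp criteria.

The first criterion weakens the standard trace condition $\int K(\theta,\theta)\,d\theta<\infty$. An irreducible algorithm converges geometrically if, for some $c<1$ and all large $t$, the event $K(\theta,\theta)\ge t g_*(\theta)$ has posterior probability at most $c/t$. The threshold 1 is best possible. For a continuous positive posterior on a connected open set and a number $B>\sup g_*$, Tanner and Wong's conditions with $K\le B$ guarantee geometric convergence if and only if $\limsup_{s\to0}s^{-1}\int_{\{g_*\le s\}}g_*<1/B$.

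The second criterion trades smoothness of the kernel against decay of the posterior on $R^d$. Add to Tanner and Wong's conditions a uniform bound on the $k$th derivatives of $K$ in $\theta$. Convergence is then geometric if the radial derivative of $-\log g_*$ is at least of order $|\theta|^{(d-1)/(k+1)}$, and no smaller exponent will do. For a normal posterior, $k$ bounded derivatives suffice exactly when $d\le k+2$. If the added assumption is instead a uniform $L_1$ bound on the second derivatives, every positive log-concave posterior on $R^d$ is covered.

The criteria are illustrated with exponential power posteriors, a Cauchy example whose operator is not compact, and binary regression.

KEY WORDS: Conductance; Geometric ergodicity; Gibbs sampler; Latent data; Spectral gap; Trace condition.

## 1. INTRODUCTION

This article asks when the data augmentation algorithm of Tanner and Wong (1987), henceforth TW, converges at a geometric rate. Their Theorem 3 claims that mild regularity of the kernel is enough. Its proof passes to the limit in a ratio of norms of successive errors. The errors tend to zero, however, so the limiting ratio in step (e) of that proof can be $0/0$. We show that the missing hypothesis concerns the tail of the posterior, and we find its exact form. We also determine how far this hypothesis can be relaxed for smoother kernels.

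Section 2 sets out the criteria, and Sections 3–5 apply them. Section 6 contains the theorems and their proofs, including the constructions that establish sharpness. Section 7 discusses verification and gives an explicit bound on the rate. The rest of this introduction reviews earlier work.

The standard general substitutes for TW's theorem are the square-integrability conditions of Schervish and Carlin (1992) and Liu, Wong, and Kong (1995). For data augmentation, one usually checks that the trace $\int K(\theta,\theta)\,d\theta$ is finite (Khare and Hobert 2011; Roy, Khare, and Hobert 2024). These conditions make the operator compact. Miclo (2015) proved that an ergodic reversible operator also has a spectral gap if it is hyperbounded, that is, bounded from $L_2$ to $L_s$ for some $s>2$. Our Theorem 1 contains the trace condition, applies to operators that are neither compact nor hyperbounded, and has the optimal constant.

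Other approaches rest on minorization or drift (Chan 1993; Roberts and Polson 1994). Necessary and sufficient conditions are known in terms of an extremum over all sets (Lawler and Sokal 1988) or all functions (Wang 2014). The conductance inequality of Lawler and Sokal is our starting point. Radial decay conditions like ours are familiar from the Metropolis algorithm (Roberts and Tweedie 1996; Jarner and Hansen 2000), where the known form of the proposal produces a drift toward the center. Our Theorem 4 makes no assumption about the location of the density $K(\cdot,\phi)$.

Slow Gibbs samplers are also known. Bélisle (1998) constructed arbitrarily slow ones. The failure of TW's theorem as printed can already be inferred from the heavy-tailed examples of Papaspiliopoulos and Roberts (2008), and we claim no priority for that observation. What is new here, to our knowledge, is the location of the boundary between success and failure.

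Recent work gives good numerical rates under further structure, such as joint log-concavity or a special form of the conditional distributions (Ascolani, Lavenant, and Zanella 2024; Lee and Zhang 2024; Ascolani and Zanella 2025; Gu, Shi, and Tian 2026). We do not improve those rates. Our results concern the existence of a geometric rate when no such structure is assumed.

## 2. THE ITERATION AND THE CRITERIA

Let $\Theta$ be a connected open subset of $R^d$. Conditioning on the observed data is suppressed. An *augmentation* of a density $g_*$ on $\Theta$ is a joint density $p(\theta,z)$ with $\int p(\theta,z)\,dz=g_*(\theta)$, where $z$ ranges over any $\sigma$-finite measure space. The marginal densities $g_*(\theta)$ and $p(z)$ are taken to be finite and positive everywhere. We denote the corresponding distributions by $\mu$ and $\nu$, and write $\mu(f)=\int f\,d\mu$. The iteration is

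$$g_{i+1}(\theta)=\int K(\theta,\phi)g_i(\phi)\,d\phi,\qquad K(\theta,\phi)=\int p(\theta\mid z)p(z\mid\phi)\,dz. \tag{2.1}$$

Write $\|\cdot\|_q$ for the Lebesgue $L_q$ norm and $\|\cdot\|=\|\cdot\|_1$. Call the augmentation *geometric* if, for every density $g_0$ with $g_0/g_*$ bounded, there is an $\alpha<1$ such that $\|g_i-g_*\|=O(\alpha^i)$. TW's theorem would give this property under the following hypothesis.

*Condition (C).* The kernel is bounded, the functions $K(\cdot,\phi)$ are equicontinuous at each point of $\Theta$, and each point has a neighborhood $U$ with $K>0$ on $U\times U$.

Equicontinuity may also be read in the stronger, uniform sense. We treat that reading separately.

The stationary probability of a move out of a set $A$ is

$$Q(A)=\int_A\int_{\Theta\setminus A}K(\theta,\phi)\,d\theta\,\mu(d\phi).$$

*Condition (I).* $Q(A)>0$ whenever $0<\mu(A)<1$.

This irreducibility condition is necessary for convergence, and it follows from (C). Indeed, if $Q(A)=0$, each neighborhood $U$ in (C) lies, up to a null set, in $A$ or in its complement. By connectedness the same alternative holds at every point.

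### The Diagonal Criterion

Define

$$r(\theta)=\frac{K(\theta,\theta)}{g_*(\theta)}=\int\frac{p(z\mid\theta)^2}{p(z)}\,dz,\qquad c(f)=\limsup_{t\to\infty}t\,\mu(f\ge t). \tag{2.2}$$

The value of $c(f)$ is unchanged if $f\ge t$ is replaced by $f>t$. The trace condition says that $\mu(r)<\infty$, which forces $c(r)=0$. Theorem 1 requires only (I) and $c(r)<1$.

If $K\le B$, then $c(r)\le c(B/g_*)=B\tau$, where

$$\tau=\limsup_{s\to0}\frac1s\int_{\{g_*\le s\}}g_*(\theta)\,d\theta. \tag{2.3}$$

This number depends on the posterior alone. It vanishes when $\Theta$ has finite volume, as in TW's linkage example.

### The Smoothness Criterion

Take $\Theta=R^d$. Let $k\ge1$ be an integer and let $1\le q\le\infty$, with $(k,q)\ne(1,1)$. Write $D^k$ for the array of weak derivatives of order $k$ in $\theta$, measured in the Euclidean norm.

*Condition $(S_{k,q})$.* $\sup_\phi\|D^kK(\cdot,\phi)\|_q<\infty$.

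*Condition $(M_\kappa)$.* There are constants $C_0$ and $R_0$ such that, for all unit vectors $e$ and all $R\ge R_0$,

$$\int_R^\infty g_*(ue)u^{d-1}\,du\le C_0R^{d-\kappa}g_*(Re). \tag{2.4}$$

Theorem 4 shows that (C), $(S_{k,q})$, and $(M_{\kappa_*})$ together imply geometric convergence, where

$$\kappa_*=1+\frac{(d-1)\gamma}{k+\gamma},\qquad \gamma=1-\frac1q. \tag{2.5}$$

For $\kappa>0$, Condition $(M_\kappa)$ holds if $\log g_*$ is locally Lipschitz and there are $c_0,R_1>0$ with

$$-\frac{\partial}{\partial u}\log g_*(ue)\ge c_0u^{\kappa-1}\quad\text{for all $e$ and almost all }u\ge R_1. \tag{2.6}$$

To see this, observe that (2.6) gives

$$-\frac{\partial}{\partial u}\{u^{d-\kappa}g_*(ue)\}\ge\tfrac12c_0u^{d-1}g_*(ue)$$

for large $u$, uniformly in $e$, and integrate.

Every positive log-concave density on $R^d$ satisfies (2.6) with $\kappa=1$. Its negative logarithm grows at least linearly, and by convexity the radial derivative is at least the slope of the chord from the origin.

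## 3. NORMAL AND EXPONENTIAL POWER POSTERIORS

For $\kappa>0$, consider the posterior

$$g_*(\theta)\propto e^{-V(\theta)},\qquad V(\theta)=(1+|\theta|^2)^{\kappa/2},\qquad\theta\in R^d. \tag{3.1}$$

The standard normal density is the case $\kappa=2$. Each density (3.1) decreases along rays and satisfies (2.6). The volume of $\{V\le v\}$ is proportional to $(v^{2/\kappa}-1)^{d/2}$. Hence, as $v\to\infty$, the posterior density of $V$ at $v$ and the probability $\mu(V\ge v)$ are both asymptotic to

$$c_1v^{d/\kappa-1}e^{-v} \tag{3.2}$$

for a constant $c_1>0$. Thus $\tau$ is zero for $\kappa>d$, positive and finite for $\kappa=d$, and infinite for $\kappa<d$.

Table 1 now follows from the Corollary and Theorems 3 and 4 of Section 6. Each entry is necessary and sufficient.

*Table 1. When Every Augmentation of (3.1) With the Stated Properties Is Geometric*

| Properties of the kernel | General $\kappa$ | Normal posterior |
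|---|---|---|
| (C) | $\kappa>d$ | $d=1$ |
| (C), with uniform equicontinuity | $\kappa\ge d$ | $d\le2$ |
| (C) and $(S_{k,\infty})$ | $\kappa\ge(d+k)/(1+k)$ | $d\le k+2$ |
| (C) and $(S_{2,1})$ | $\kappa\ge1$ | all $d$ |

## 4. THE CAUCHY DISTRIBUTION AS A SCALE MIXTURE

Let $z$ be $\chi^2_1$, and let $\theta$ given $z$ be $N(0,1/z)$. Then $g_*(\theta)=1/\{\pi(1+\theta^2)\}$, and

$$K(\theta,\phi)=\frac{1+\phi^2}{2(1+\phi^2+\theta^2)^{3/2}}.$$

Since $K(\theta,\theta)\sim2^{-5/2}/|\theta|$, the trace is infinite. On the other hand, $r(\theta)\sim2^{-5/2}\pi|\theta|$ and $\mu(|\theta|\ge x)\sim2/(\pi x)$. Therefore $c(r)=2^{-3/2}<1$, and Theorem 1 applies.

This simple chain shows that the criterion reaches beyond compactness. From any point of $A=\{|\theta|>R\}$, the probability of remaining in $A$ is

$$1-\frac{R}{(1+\phi^2+R^2)^{1/2}}\ge1-2^{-1/2}.$$

For a compact or hyperbounded operator on $L_2(\mu)$, the posterior average of this probability over $A$ would tend to zero with $\mu(A)$. The present operator thus has neither property.

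## 5. NORMAL AUGMENTED POSTERIORS AND BINARY REGRESSION

Suppose that $p(\theta\mid z)$ is normal on $R^d$, with arbitrary mean and with precision matrix $\Lambda(z)$. Put $\lambda=\operatorname{tr}\Lambda$. Up to constants depending on $d$, this density is bounded by $\lambda^{d/2}$, its gradient by $\lambda^{(d+1)/2}$, and the $L_1$ norm of its second derivatives by $\lambda$. Averaging over $z$, we see that

$$\sup_\phi E\{\lambda^{(d+1)/2}\mid\phi\}<\infty \tag{5.1}$$

implies (C) and $(S_{2,1})$. By Theorem 4, every such augmentation of a posterior satisfying $(M_1)$ is geometric.

In binary regression with covariate vectors $x_j$ and prior precision $\Lambda_0$, the usual augmentations have $\Lambda=\Lambda_0+\sum_j\omega_jx_jx_j'$. There are three common cases.

1. For the probit link, $\omega_j=1$ (Albert and Chib 1993).
2. For the logit link, $\omega_j$ is Pólya–Gamma (Polson, Scott, and Windle 2013). Its density is proportional to the $PG(1,0)$ density times $\exp\{-(x_j'\phi)^2\omega_j/2\}$, so it is stochastically dominated by $PG(1,0)$.
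3. For the $t$ link with $\xi>0$ degrees of freedom, $\omega_j$ given $\phi$ and the latent response is gamma, with shape $(\xi+1)/2$ and rate at least $\xi/2$.

In each case all moments of $\omega_j$ are bounded uniformly in $\phi$, and (5.1) holds. In the first two cases, a normal or flat prior gives a log-concave posterior, so convergence is geometric whenever the posterior is proper. In the third, the log-likelihood has a bounded gradient, so a proper normal prior gives (2.6) with $\kappa=1$. Convergence is then geometric for every design and every $\xi>0$.

The probit and logit conclusions were previously obtained by separate arguments (Roy and Hobert 2007; Choi and Hobert 2013; Chakraborty and Khare 2017; Wang and Roy 2018). Mukherjee, Khare, and Chakraborty (2023) studied the $t$ link through the trace condition. Here one argument serves for all three, and it never uses the conditional means.

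## 6. THEORETICAL DEVELOPMENT

The reasoning has three parts. (a) An irreducible augmentation that is not geometric has small sets that the chain rarely leaves. (b) Each criterion excludes such sets. (c) Beyond the thresholds, such sets can be built into an augmentation with integer-valued latent data.

Let $Pf(\phi)=\int f(\theta)K(\theta,\phi)\,d\theta$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\mu)$. Because $K(\theta,\phi)g_*(\phi)$ is symmetric, $P$ is self-adjoint and $g_i/g_*=P^i(g_0/g_*)$. Moreover,

$$\langle f,Pf\rangle=\int\{E[f(\theta)\mid z]\}^2\,\nu(dz), \tag{6.1}$$

so $0\le P\le I$ (Liu, Wong, and Kong 1994). With $u_A(z)=\Pr(\theta\in A\mid z)$, it follows that

$$Q(A)=\langle1_A,(I-P)1_A\rangle=\nu\{u_A(1-u_A)\}. \tag{6.2}$$

Let $\rho$ be the norm of $P$ on the functions of mean zero. We use the inequality of Lawler and Sokal (1988, theorem 2.1), valid for any reversible Markov kernel:

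$$1-\rho\ge\Phi^2/8,\qquad\Phi=\inf\{Q(A)/\mu(A):0<\mu(A)\le\tfrac12\}. \tag{6.3}$$

The first lemma is a version of standard equivalences (compare Roberts and Rosenthal 1997). It shows that a geometric augmentation has one rate that serves for a much wider class of starting values than TW allowed.

**Lemma 1.** An augmentation is geometric if and only if $\rho<1$. For every starting density,

$$\|g_i-g_*\|\le\rho^i\Big\{\int(g_0-g_*)^2/g_*\Big\}^{1/2}. \tag{6.4}$$

For every starting distribution $G_0$, including a point mass,

$$\|g_{i+1}-g_*\|\le\rho^i\int r^{1/2}\,dG_0. \tag{6.5}$$

*Proof.* The Cauchy–Schwarz inequality gives (6.4), and hence the sufficiency of $\rho<1$. Next,

$$\frac{K(\theta,\phi)}{g_*(\theta)}=\int\frac{p(z\mid\phi)}{p(z)}\,p(z\mid\theta)\,dz.$$

By Jensen's inequality, $\int K(\theta,\phi)^2/g_*(\theta)\,d\theta\le r(\phi)$. Apply (6.4) to the starting density $K(\cdot,\phi)$ and average over $\phi$ to obtain (6.5).

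Now suppose that the augmentation is geometric. Every function of mean zero in $L_\infty(\mu)$ is a multiple of some bounded $g_0/g_*-1$. The Banach space of these functions is therefore the union of the closed, convex, symmetric sets

$$\{f:\mu(|P^if|)\le j(1-1/j)^i\text{ for all }i\},\qquad j=2,3,\ldots.$$

By Baire's theorem, one of them contains a ball about zero. Thus $\mu(|P^if|)\le C\alpha^i\|f\|_\infty$, with $C$ and $\alpha<1$ independent of $f$. If also $\langle f,f\rangle=1$, Jensen's inequality for the spectral measure gives

$$\langle f,Pf\rangle^i\le\langle f,P^if\rangle\le C\alpha^i\|f\|_\infty^2.$$

Taking $i$th roots and letting $i\to\infty$, we get $\langle f,Pf\rangle\le\alpha$. Bounded functions are dense, so $\rho\le\alpha$. ∎

**Lemma 2.** If (I) holds and the augmentation is not geometric, there are sets $A_n$ of positive probability with $\mu(A_n)\to0$ and $Q(A_n)/\mu(A_n)\to0$.

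*Proof.* Lemma 1 and (6.3) give sets with $0<\mu(A_n)\le\frac12$ and $Q(A_n)/\mu(A_n)\to0$. Suppose that $\mu(A_n)\to a>0$ along a subsequence. Along a further subsequence, $1_{A_n}$ converges weak-star in $L_\infty(\Theta)$ to a function $f$ with $0\le f\le1$ and $\mu(f)=a$.

Each $p(\cdot\mid z)$ is integrable, so $u_{A_n}(z)\to u(z)=E[f\mid z]$ for every $z$. By (6.2) and dominated convergence, $\nu\{u(1-u)\}=0$. Jensen's inequality then gives $\mu\{f(1-f)\}=0$. Thus $f$ is the indicator of a set $A$ with $\mu(A)=a$ and $Q(A)=0$, contrary to (I). ∎

**Theorem 1.** If Condition (I) holds and $c(r)<1$, then the augmentation is geometric, and (6.4) and (6.5) hold with $\rho<1$.

*Proof.* Consider a set with $\mu(A)=a>0$ and $Q(A)=\varepsilon a$, where $0<\varepsilon\le\frac14$. Let $F=\{z:u_A(z)>\frac12\}$. By (6.2),

$$\Pr(\theta\in A,z\notin F)+\Pr(\theta\notin A,z\in F)=\nu\{\min(u_A,1-u_A)\}\le2\varepsilon a.$$

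Hence $\nu(F)\le(1+2\varepsilon)a$. By Markov's inequality, the set

$$A'=\{\theta\in A:\Pr(z\in F\mid\theta)\ge1-\sqrt\varepsilon\}$$

has probability at least $(1-2\sqrt\varepsilon)a$. The Cauchy–Schwarz inequality gives $\Pr(z\in F\mid\theta)^2\le r(\theta)\nu(F)$. On $A'$, therefore,

$$r(\theta)\ge t:=\frac{(1-\sqrt\varepsilon)^2}{(1+2\varepsilon)a}.$$

We have found a number $t$ such that

$$t\ge\frac1{6a},\qquad t\,\mu(r\ge t)\ge\frac{(1-\sqrt\varepsilon)^2(1-2\sqrt\varepsilon)}{1+2\varepsilon}\ge1-5\sqrt\varepsilon. \tag{6.6}$$

If the augmentation were not geometric, (6.6) applied to the sets of Lemma 2 would give $c(r)\ge1$. ∎

For the remaining results it is convenient to replace sets by mixture components. A measurable function $w:\Theta\to[0,1]$ with $\mu(w)>0$ determines a weight, a component density, and an overlap with the rest of the posterior:

$$a=\mu(w),\qquad h=wg_*/a,\qquad\varepsilon=\int h(1-w)\,d\theta.$$

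From these definitions,

$$h\le g_*/a,\qquad\int_{\{w<1/2\}}h\,d\theta\le2\varepsilon. \tag{6.7}$$

Call a sequence $w_1,w_2,\ldots$ *isolated* if $a_n\to0$ and $\varepsilon_n\to0$.

**Lemma 3.** (a) If (I) holds and the augmentation is not geometric, there is an isolated sequence in which every $h_n$ is a mixture of the densities $K(\cdot,\phi)$.

(b) Suppose that $w_1,w_2,\ldots$ is isolated and that $w_0=1-\sum_{n\ge1}w_n$ is positive everywhere. Then $p(\theta,n)=w_n(\theta)g_*(\theta)$, $n\ge0$, is an augmentation that is not geometric. Its kernel is

$$K(\theta,\phi)=\sum_{n\ge0}h_n(\theta)w_n(\phi)>0. \tag{6.8}$$

*Proof.* For (a), take the sets of Lemma 2 and put $w_n=P1_{A_n}$. Then $a_n=\mu(A_n)$, and $h_n=a_n^{-1}\int_{A_n}K(\cdot,\phi)\,\mu(d\phi)$. Since $I-P^2\le2(I-P)$,

$$a_n\varepsilon_n=\langle1_{A_n},(I-P^2)1_{A_n}\rangle\le2Q(A_n).$$

For (b), note that $E[w_n\mid z=n]=1-\varepsilon_n$. Keeping only the term $z=n$ in (6.1), we get

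$$a_n(1-\varepsilon_n)^2-a_n^2\le\langle w_n,Pw_n\rangle-a_n^2\le\rho\,\mu\{(w_n-a_n)^2\}\le\rho a_n.$$

Divide by $a_n$ and let $n\to\infty$ to obtain $\rho=1$. ∎

The next theorem shows that the threshold in Theorem 1 is exact for each posterior and each envelope of the kind specified.

**Theorem 2.** Let $g_*$ be a continuous positive density on $\Theta$, and let $b$ be a continuous function with $\inf b/g_*>1$.

(a) If $c(b/g_*)\ge1$, there is an augmentation of $g_*$ that is not geometric, whose kernel satisfies $0<K(\theta,\phi)\le b(\theta)$ and is equicontinuous at each $\theta$.

(b) If $c(b/g_*)>1$ and $\eta_i\to0$ is any positive sequence, this augmentation can be chosen so that every bounded starting density with compact support in $\Theta$ has $\|g_i-g_*\|\ge\eta_i$ for all large $i$.

(c) If $\Theta=R^d$, $g_*$ is uniformly continuous, $b$ is constant, and $\tau=\infty$, the kernel in (b) can be made uniformly equicontinuous.

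*Proof.* (a) Choose $\sigma\in(0,1)$ with $g_*/(1-\sigma)\le b$. Fix a continuous $\psi_0:\Theta\to[0,1]$ with compact support and $\mu(\psi_0)>0$.

Choose successively numbers $t_n$ and nonempty open sets $A_n$, with compact closure in $\{b/g_*>t_n\}$, such that

$$t_n\mu(A_n)>1-1/n,\qquad\max\{\mu(A_n),1/t_n\}\le\sigma2^{-n}.$$

This is possible because $c(b/g_*)\ge1$. Take each $t_n$ larger than the maximum of $b/g_*$ on the support of $\psi_0$ and on the closures of the earlier sets. The $A_n$ are then disjoint from one another and from that support. Any compact set meets only finitely many of them.

Take continuous functions $\psi_n$, compactly supported in $A_n$, with $0\le\psi_n<1$ and $\mu(\psi_n)/\mu(A_n)\to1$. Set

$$a_n=\max\{\mu(\psi_n),1/t_n\},\qquad\delta_n=\frac{a_n-\mu(\psi_n)}{\mu(\psi_0)},\qquad w_n=\psi_n+\delta_n\psi_0.$$

Then $\mu(w_n)=a_n$, $\sum_{n\ge1} a_n\le\sigma$, and $\delta_n/a_n\to0$. Discard finitely many terms so that $\delta_n\le a_n$ throughout. It follows that $\sum_{n\ge1}w_n$ is continuous and less than 1 everywhere. Also,

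$$a_n\varepsilon_n\le\mu(A_n)-\mu(\psi_n)+\delta_n=o(a_n).$$

Lemma 3(b) now supplies an augmentation that is not geometric.

On $A_n$ we have $h_n\le t_ng_*\le b$, and elsewhere $h_n\le g_*\le b$. In addition, $h_0\le g_*/(1-\sigma)\le b$. All of these densities are continuous. Near any given point, all but finitely many of them equal $(\delta_n/a_n)\psi_0g_*$, so they are equicontinuous there. By (6.8), $K$ inherits the bound and the equicontinuity.

(b) We can now choose the sets so that $t_n\mu(A_n)>1$. Next choose strictly increasing positive integers $N_n$ such that $\eta_i\le\mu(A_n)/2$ for $i\ge N_n$. Finally, take $\psi_n$ so close to $1_{A_n}$ that

$$t_n\mu(\psi_n)>1,\qquad\mu(A_n)-\mu(\psi_n)\le\frac{\mu(A_n)}{nN_{n+1}}.$$

Then $\delta_n=0$. Only $z=0$ contributes to (6.2) for the set $A_n$, and so $Q(A_n)\le\mu(A_n)-\mu(\psi_n)$.

A bounded, compactly supported $g_0$ satisfies $g_0\le Mg_*$ for some $M$, and this bound passes to every $g_i$. Each iteration therefore adds at most $MQ(A_n)$ to the mass of $A_n$. For large $n$, the initial mass is zero and $M/n\le\frac12$. Thus, for $N_n\le i<N_{n+1}$,

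$$\int_{A_n}g_i\le iMQ(A_n)\le\tfrac12\mu(A_n).$$

Consequently $\|g_i-g_*\|\ge\mu(A_n)/2\ge\eta_i$.

(c) Here we can arrange in (b) that $t_n\mu(A_n)\to\infty$. Since $g_*<b/t_n$ on $A_n$, we have $\sup h_n\le b/(t_na_n)\to0$. A sequence of uniformly continuous functions tending uniformly to zero is uniformly equicontinuous. The remaining density, $h_0=(g_*-\sum_{n\ge1}a_nh_n)/a_0$, is also uniformly continuous. ∎

**Corollary.** Let $g_*$ be a bounded, continuous, positive density on $\Theta$, and let $B>\sup g_*$. Every augmentation satisfying (C) with $K\le B$ is geometric if and only if $B\tau<1$. In particular, (C) alone guarantees geometric convergence if and only if $\tau=0$.

*Proof.* Apply Theorem 1, and Theorem 2(a) with $b=B$. ∎

Under (C), the posterior is a mixture of the densities $K(\cdot,\phi)$, and so is bounded and continuous. The Corollary thus covers every posterior on $\Theta$ for which (C) can hold.

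Does it help to read equicontinuity in the uniform sense? We answer this question for posteriors on $R^d$ with no arbitrarily deep valleys along rays. By this we mean that, for some $\beta\in(0,1]$,

$$g_*(t\theta)\ge\beta g_*(\theta)\quad\text{for all }\theta\in R^d,\ 0\le t\le1. \tag{6.9}$$

**Theorem 3.** Let $g_*$ be a positive, uniformly continuous density on $R^d$ satisfying (6.9). Every augmentation satisfying (C) with uniform equicontinuity is geometric if and only if $\tau<\infty$.

*Proof.* A uniformly continuous density is bounded, so necessity follows from Theorem 2(c). For sufficiency, suppose that some such augmentation is not geometric, and take the sequence of Lemma 3(a). The $h_n$ are uniformly bounded and uniformly equicontinuous. We first show that $\sup h_n\to0$.

Otherwise, along a subsequence, $h_n(x_n)\ge2\delta$ for some points $x_n$ and some $\delta>0$. Choose $\ell>0$ so that every $h_n$ changes by at most $\beta\delta/8$ over distances at most $\ell$. Then

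$$g_*/a_n\ge h_n\ge\delta$$

on the ball of radius $\ell$ about $x_n$. Now $w_n=a_nh_n/g_*$ tends to zero uniformly on compact sets, while $\varepsilon_n\to0$. Hence $|x_n|\to\infty$.

By (6.9), $g_*/a_n\ge\beta\delta$ on the ball of radius $\ell/2$ about $tx_n$, for every $t\in[\frac12,1]$. If $h_n(tx_n)>\beta\delta/4$ for all such $t$, then $h_n\ge\beta\delta/8$ on the union of these balls. For large $n$ this contradicts $\int h_n=1$. By continuity, $h_n(tx_n)=\beta\delta/4$ for some such $t$. On the corresponding ball,

$$\beta\delta/8\le h_n\le3\beta\delta/8,\qquad w_n\le3/8.$$

This keeps $\varepsilon_n$ away from zero, a contradiction.

Now put $s_n=2a_n\sup h_n$, so that $s_n\to0$. On $\{w_n\ge\frac12\}$ we have $g_*\le s_n$, and by (6.7) this set has posterior probability at least $a_n(1-2\varepsilon_n)$. Therefore

$$\frac{\mu(g_*\le s_n)}{s_n}\ge\frac{1-2\varepsilon_n}{2\sup h_n}\to\infty,$$

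and $\tau=\infty$. ∎

The last theorem admits much heavier tails in exchange for smoothness. The idea is that an isolated component must rise abruptly where a ray from the origin first meets it.

**Theorem 4.** Let $\Theta=R^d$. Let $k\ge1$ be an integer, let $1\le q\le\infty$ with $(k,q)\ne(1,1)$, and define $\kappa_*$ by (2.5).

(i) Under (C), $(S_{k,q})$, and $(M_{\kappa_*})$, the augmentation is geometric, and (6.4) and (6.5) hold with $\rho<1$.

(ii) For every $0<\kappa<\kappa_*$, the posterior (3.1) has an augmentation that is not geometric, although its kernel is positive, bounded, uniformly equicontinuous, and satisfies $(S_{k,q})$.

*Proof of (i).* Suppose that the conclusion fails, and take the sequence of Lemma 3(a). By (C), the functions $g_*$ and $h_n$ are continuous and uniformly bounded. By Minkowski's integral inequality, $\|D^kh_n\|_q\le L$ for a constant $L$.

We may assume that $R_0\ge2$. For large $n$, we have $w_n<\frac12$ on $\{|\theta|\le R_0\}$. Fix such an $n$ and drop the subscript. Below, $C$ denotes constants depending only on $d,k,q$, and $C_0$. There are four steps.

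(a) *The first crossing.* For a unit vector $e$, let

$$R=R(e)=\inf\{u\ge0:w(ue)\ge\tfrac12\}\in(R_0,\infty].$$

This function is lower semicontinuous, hence measurable. Split the mass on the ray into

$$N(e)=\int_0^Rh(ue)u^{d-1}\,du,\qquad J(e)=\int_R^\infty h(ue)u^{d-1}\,du.$$

Let $de$ be surface measure on the unit sphere, or counting measure if $d=1$. By (6.7),

$$\int(N+J)\,de=1,\qquad\int N\,de\le2\varepsilon. \tag{6.10}$$

If $R=\infty$, then $J(e)=0$. Otherwise $g_*(Re)/a=2h(Re)$, and (6.7) and (2.4) give

$$J(e)\le2C_0R^{d-\kappa_*}h(Re). \tag{6.11}$$

(b) *An endpoint inequality.* For a smooth function $f$ of one variable and $s>0$,

$$\Big|\sum_{j=0}^k(-1)^j\binom kjf(x-js)\Big|\le s^{k-1}\int_{x-ks}^x|f^{(k)}|.$$

If $f\ge0$, averaging over $0<s<\ell/k$ yields

$$f(x)\le\frac{k2^k}{\ell}\int_{x-\ell}^xf+\ell^{k-1}\int_{x-\ell}^x|f^{(k)}|. \tag{6.12}$$

Mollifications of $h$ converge to $h$ locally uniformly. Their $k$th derivatives converge locally in $L_1$, and hence, along a subsequence, locally in $L_1(0,\infty)$ on almost every ray. For almost every $e$, therefore, (6.12) holds for $f(u)=h(ue)$ and all $0<\ell<x$, with $|D^kh(ue)|$ in place of $|f^{(k)}|$.

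(c) *The mass beyond the crossing.* Fix $\delta\in(0,1)$. When $R<\infty$, take $x=R$ and $\ell=\delta R^{1-\kappa_*}$, so that $\ell\le1\le R/2$. Let $H(e)$ be the norm of $u\mapsto|D^kh(ue)|$ in $L_q(u^{d-1}du)$. Hölder's inequality gives $\int H\,de\le CL$. It also gives the second of the bounds

$$\int_{R-\ell}^Rh(ue)\,du\le CR^{1-d}N(e),$$

$$\int_{R-\ell}^R|D^kh(ue)|\,du\le C\ell^\gamma R^{-(d-1)(1-\gamma)}H(e).$$

Insert these in (6.12) and then in (6.11). In the first term the powers of $R$ cancel. In the second the exponent of $R$ is

$$d-\kappa_*-(\kappa_*-1)(k-1+\gamma)-(d-1)(1-\gamma).$$

This equals $(d-1)\gamma-(\kappa_*-1)(k+\gamma)$, which is zero by (2.5). Thus, for almost every $e$,

$$J(e)\le C\{N(e)/\delta+\delta^{k-1+\gamma}H(e)\}.$$

(d) *Conclusion.* Integrating over $e$ and using (6.10), we obtain

$$1\le C\{\varepsilon_n/\delta+L\delta^{k-1+\gamma}\}.$$

The exponent $k-1+\gamma$ is positive because $(k,q)\ne(1,1)$. Letting $n\to\infty$ and then $\delta\to0$ gives a contradiction.

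*Proof of (ii).* Let $\Psi:R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $n\ge3$, put $v_n=n^2$ and

$$w_n=(1-1/n)\,\Psi\{(V-v_n)\log n\}\,\Psi(v_{n+1}-V).$$

The sets $\{w_n>0\}$ are disjoint, so $\sum_{n\ge3} w_n<1$ everywhere. The function $w_n$ vanishes where $V\le v_n$, and it equals $1-1/n$ where $v_n+1/\log n\le V\le v_{n+1}-1$. By (3.2),

$$a_n\sim\mu(V\ge v_n),\qquad a_n\varepsilon_n\le\mu(V\ge v_n)-a_n=o(a_n).$$

Lemma 3(b) gives an augmentation with positive kernel that is not geometric. We check its regularity, with constants $C$ independent of $n$.

Put $\zeta=1-1/\kappa$. Since $V\ge1$, we have $|D^jV|\le CV^{1-j/\kappa}\le CV^{j\zeta}$ for $1\le j\le k$. The chain rule gives, for $0\le j\le k$,

$$|D^jh_n|\le C(\log n)^j\,V^{j\zeta}\,\frac{g_*}{a_n}\,1_{\{V\ge v_n\}}.$$

Together with (3.2), this implies

$$\|D^jh_n\|_1\le C(\log n)^jv_n^{j\zeta},\qquad\|D^jh_n\|_\infty\le C(\log n)^jv_n^{j\zeta+1-d/\kappa}.$$

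Since $\kappa<\kappa_*\le d$, the case $j=0$ shows that $\sup h_n\to0$. Each $h_n$ is smooth with compact support, so the sequence is bounded and uniformly equicontinuous. For $j=k$, the inequality $\|f\|_q\le\|f\|_1^{1-\gamma}\|f\|_\infty^\gamma$ gives

$$\|D^kh_n\|_q\le C(\log n)^k\,v_n^{(k+\gamma)(\kappa-\kappa_*)/\kappa}\to0.$$

The density $g_*$ is bounded and uniformly continuous, with $D^kg_*\in L_q$. Because $\sum_{n\ge3} a_n<1$, the same is true of $h_0=(g_*-\sum_{n\ge3}a_nh_n)/a_0$. The required properties pass to $K$ by (6.8). ∎

*Remark 1.* TW wrote their conclusion as $\|g_{i+1}-g_*\|\le\alpha^i\|g_0-g_*\|$, with $\alpha$ depending on $g_0$. When $K>0$ everywhere, this form follows from ours. For $g_0\ne g_*$, the first iteration strictly reduces the error and later ones do not increase it. Hence the numbers $(\|g_{i+1}-g_*\|/\|g_0-g_*\|)^{1/i}$ are all less than 1, and their upper limit is at most $\rho$.

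*Remark 2.* Replacing the Cauchy–Schwarz inequality by Hölder's in the proof of Theorem 1 shows that $r$ may be replaced by

$$r_s(\theta)=\Big\{\int p(z\mid\theta)^sp(z)^{1-s}\,dz\Big\}^{1/(s-1)}$$

for any $s>1$. The factor $(1-\sqrt\varepsilon)^2$ becomes $(1-\sqrt\varepsilon)^{s/(s-1)}$, which still tends to 1. For $s<2$, we have $r_s\le r$.

*Remark 3.* The augmentation $p(\theta,z)=K(\theta,z)g_*(z)$ has operator $P^2$, and it inherits (I) because $P^2\le P$. For this augmentation, $\mu(r)$ is the squared Hilbert–Schmidt norm of $P$. Theorem 1 therefore also contains the criterion that $P$ be Hilbert–Schmidt.

*Remark 4.* More generally, let $W(\theta,\phi)>0$ be any transition density with $\int W(\theta,\phi)g_*(\phi)\,d\phi=g_*(\theta)$ for all $\theta$. It need not be reversible; it may come from a Gibbs sampler with several blocks. The augmentation $p(\theta,z)=W(\theta,z)g_*(z)$ has a positive kernel whose sections $K(\cdot,\phi)$ are mixtures of the $W(\cdot,z)$. By (6.1), the operator of $W$ has norm $\rho^{1/2}$ on functions of mean zero. The sufficiency statements of the Corollary and of Theorems 3 and 4 thus hold with $W$ in place of $K$.

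## 7. PRACTICAL USE OF THE CRITERIA

The normalizing constant of the posterior is not needed. Multiplying $g_*$ and $\mu$ by the same constant changes none of $c(r)$, $\tau$, or (2.4). Nor is it necessary to compute $K$ in order to use Theorem 4. As in Section 5, one can bound the augmented posterior and its derivatives and then average these bounds over the imputation step.

The proof of Theorem 1 also yields a number. Suppose that (I) holds and that $t\,\mu(r\ge t)\le c<1$ for all $t\ge t_0$, where $t_0\ge1$. Suppose further that $K(\theta,\phi)\ge\eta g_*(\theta)$ on $S\times S$, where $\eta>0$ and $\mu(S)\ge1-1/(12t_0)$.

If $0<\mu(A)\le1/(6t_0)$, then (6.6) gives $Q(A)/\mu(A)\ge(1-c)^2/25$. If $1/(6t_0)<\mu(A)\le\frac12$, then

$$Q(A)\ge\eta\,\mu(A\cap S)\,\mu(S\setminus A)\ge\eta\,\mu(A)/5.$$

By (6.3),

$$\rho\le1-\frac18\Big[\min\Big\{\frac{(1-c)^2}{25},\frac\eta5\Big\}\Big]^2.$$

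This bound will usually be conservative, and we make no claim that it is sharp.

The necessity statements concern classes of augmentations. A particular algorithm may be geometric even though other augmentations of the same posterior are not. The Cauchy posterior of Section 4, for instance, has $\tau=\infty$, so it admits arbitrarily slow augmentations satisfying (C). Its usual augmentation is nevertheless geometric, as the diagonal of the kernel shows.
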